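\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The distortion of circulant Johnson--Lindenstrauss embeddings\\ with few rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random circulant matrix with random column signs needs about $\log^2 n$ rows to embed $n$ points almost isometrically, whereas a dense Gaussian matrix needs about $\log n$. We ask how large the distortion of the circulant embedding is when it has fewer rows. For a Gaussian generator and every $1\le k\le \log^2n/(\log\log n)^8$, we show that the worst-case distortion with $k$ rows is
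\[
\exp\Theta\Big(\frac{\log n}{k}+\sqrt{\log n\cdot\log\Big(1+\frac{\log n}{k}\Big)}\Big).
\]
In particular, it is $e^{\Theta(\sqrt{\log n})}$ at the Johnson--Lindenstrauss dimension $k\asymp\log n$. The proof controls the small singular values of a randomly signed Hankel matrix by means of the Tur\'an--Nazarov inequality and the large sieve. A Laplace transform argument extends the result to every subgaussian generator, including Bernoulli signs, once $k\ge C\log n$.
\end{abstract}

\section{Introduction}
The Johnson--Lindenstrauss (JL) lemma \cite{JL} provides a random linear map from $\RR^d$ to $\RR^k$, with $k=O(\epsilon^{-2}\log n)$, that preserves the distances among $n$ given points up to a factor $1\pm\epsilon$. Hinrichs and Vyb\'{\i}ral \cite{HV} proposed to replace the dense random matrix by a convolution, which can be computed by the fast Fourier transform. They needed $O(\epsilon^{-2}\log^3n)$ rows, and their bound was soon improved as follows.

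\begin{theorem}[\cite{Vyb}]\label{th:vyb}
Let $X\subset\RR^d$ consist of $n\ge d$ points, let $\epsilon\in(0,\frac12)$, and let $C\epsilon^{-2}\log^2n\le k\le d$. With probability at least $2/3$, the Gaussian circulant embedding preserves all squared distances in $X$ up to a factor $1\pm\epsilon$.
\end{theorem}

Here the \emph{circulant embedding} is the map
\[
f(x)=\frac1{\sqrt k}M_{a,k}D_\varkappa x,\qquad
M_{a,k}=(a_{j-i})_{0\le i<k,\ 0\le j<d},\qquad
D_\varkappa=\operatorname{diag}(\varkappa_0,\dots,\varkappa_{d-1}),
\]
with indices taken modulo $d$. The $\varkappa_j$ are independent uniform signs. The \emph{generator} $a$ is independent of $\varkappa$ and has i.i.d.\ entries of mean zero and variance one. We call $f$ Gaussian, subgaussian or Bernoulli according to the law of these entries.

Fewer rows suffice when $d$ is much smaller than $n$. The restricted isometry estimates of \cite{KMR}, combined with \cite{KW}, give $k=O(\epsilon^{-2}\log n(\log\log n)^2\log^2d)$. Zhang and Cheng \cite{ZC} studied $k\asymp\epsilon^{-2}\log^{1+\delta}n$, and also subgaussian generators; their probability bound is positive only if $\log(d+k)<\log^\delta n$. For large $d$, Freksen and Larsen \cite{FL} proved that the Bernoulli embedding does need $\Omega(\epsilon^{-2}\log^2n)$ rows.

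These results concern distortion close to one. They do not say whether an embedding with $\log^{1+\delta}n$ rows, $\delta<1$, misses by a constant factor or by a power of $n$. To measure this, define the \emph{distortion} of $f$ on a finite set $X$ by
\[
\mathcal D(f,X)=\max_{x\ne x'\in X}\frac{\|f(x)-f(x')\|_2}{\|x-x'\|_2}\Big/\min_{x\ne x'\in X}\frac{\|f(x)-f(x')\|_2}{\|x-x'\|_2}.
\]
For dense random projections the dependence on $k$ is classical: the distortion is $e^{O(1+(\log n)/k)}$ \cite{Mat}. We know of no corresponding result for circulant embeddings. Table~\ref{tab} compares the dense case with what we prove here.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}\hline
number of rows & dense Gaussian & Gaussian circulant\\\hline
$k\le\sqrt{\log n/\log\log n}$ & $\Theta((\log n)/k)$ & $\Theta((\log n)/k)$\\\hline
$\sqrt{\log n/\log\log n}\le k\le\log^{0.99}n$ & $\Theta((\log n)/k)$ & $\Theta(\sqrt{\log n\log\log n})$\\\hline
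$k\asymp\log^{1+\delta}n$, $0\le\delta<1$ & $O(1)$ & $\Theta(\log^{(1-\delta)/2}n)$\\\hline
$k\ge C\log^2n$ & $O(1)$ & $O(1)$ \cite{Vyb}\\\hline
\end{tabular}
\end{center}
\caption{Worst-case value of $\log\mathcal D$ for $n$ points in $\RR^n$.}\label{tab}
\end{table}

\subsection{Main results}
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. Put
\[
\Lambda(p,k)=\sqrt{p\log(1+p/k)} .
\]

\begin{theorem}[Main result]\label{th:main}
\mbox{}
\begin{enumerate}
\item[(i)] Let $f$ be Gaussian. If $p\ge C$, $1\le k\le p^2/\log^8p$ and $d\ge Ckp$, then for every unit vector $x\in\RR^d$, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:main}
\exp\Big(-C\Big(\frac pk+\Lambda(p,k)\Big)\Big)\le\|f(x)\|_2\le C\Lambda(p,k).
\end{equation}
\item[(ii)] Let the generator be arbitrary. If $p\ge1$ and $d\ge2k+p$, then there is a unit vector $x\in\RR^d$ such that
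\begin{equation}\label{eq:sharp}
\PP\big(\|f(x)\|_2\le9e^{-c\Lambda(p,k)}\big)\ge e^{-p}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The term $p/k$ in \eqref{eq:main} is also necessary. For a coordinate vector $x$, the variable $k\|f(x)\|_2^2$ has the $\chi^2_k$ distribution, so $\PP(\|f(x)\|_2\le t)\ge(ct)^k$ for $t\le1$. Thus $p/k$ is the loss already present for a dense matrix, and $\Lambda$ is the loss caused by the circulant structure. The two tails are very different: at the same confidence level, a vector can shrink by $e^{c\Lambda}$ but can grow only by $C\Lambda$.
\end{remark}

For sets of points we obtain the following statement.

\begin{corollary}\label{cor:1}
Let $f$ be Gaussian, let $n$ be sufficiently large, and let $1\le k\le\log^2n/(\log\log n)^8$. Put $\mathcal E=(\log n)/k+\Lambda(\log n,k)$.
\begin{enumerate}
\item[(a)] If $d\ge C\log^3n$, then every $n$-point set $X\subset\RR^d$ satisfies $\mathcal D(f,X)\le e^{C\mathcal E}$ with probability at least $1-1/n$.
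\item[(b)] If $d\ge n$, then some $n$-point set $X\subset\RR^d$ satisfies $\mathcal D(f,X)\ge e^{c\mathcal E}$ with probability at least $0.99$.
\end{enumerate}
\end{corollary}

\begin{remark}
The proofs in \cite{Vyb,ZC} rest on the largest singular value of the matrix $Y$ defined in Section~2. At confidence $1-e^{-p}$, that information guarantees about $k/p$ effective degrees of freedom. For $C\log n\le k\le\log^2n$ it therefore yields only $\log\mathcal D=O(\log^2n/k)$, the square of the exponent in Corollary~\ref{cor:1}. At $k\asymp\log n$ this is a distortion bound of $n^{O(1)}$, in place of $e^{\Theta(\sqrt{\log n})}$. The hypothesis on $d$ in (a) can always be met by padding with zeros.
\end{remark}

\subsection{Extension}
Following \cite{ZC}, we say that the generator is subgaussian with constant $\eta$ if $\EE e^{ta_0}\le e^{\eta t^2}$ for all real $t$. No restriction is placed on $\eta$, and no density is assumed.

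\begin{theorem}\label{th:sub}
Let $f$ be subgaussian with constant $\eta$. There is $C=C(\eta)$ with the following property. If $p\ge C$, $Cp\le k\le p^2/\log^8p$ and $d\ge Cp^2\sqrt k$, then for every unit vector $x\in\RR^d$, with probability at least $1-e^{-p}$,
\begin{equation}\label{eq:sub}
e^{-Cp/\sqrt k}\le\|f(x)\|_2\le Cp/\sqrt k .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:2}
For $C\log n\le k\le\log^2n/(\log\log n)^8$, both parts of Corollary~\ref{cor:1} hold for every subgaussian embedding, with constants depending on $\eta$. In this range $\mathcal E\asymp(\log n)/\sqrt k$.
\end{corollary}

\begin{remark}
A condition $k\ge c\log n$ is needed here. For a Bernoulli generator and $d>k$, the event $f(e_j)=f(e_{j+1})$ has probability $2^{-k}$ and involves only $k+1$ consecutive indices. Hence, if $k\le\frac12\log_2n$ and $d\ge n$, the map $f$ fails to be injective on $e_0,\dots,e_{n-1}$ with probability tending to one.
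\end{remark}

\section{Proof of Theorem \ref{th:main}}
The proof has five steps. The first expresses $f(x)$ through a Hankel matrix $Y$ that depends only on the signs. The second shows that the Hankel matrix of a sparse vector is never too close to low rank. The third uses the signs to obtain the same conclusion for any vector, with high probability. The fourth deduces part (i), and the fifth constructs the vector in part (ii). Corollary~\ref{cor:1} is proved at the end of the section.

We identify the circle $\TT$ with $\RR/\mathbb Z$ and write $|F|$ for Lebesgue measure. We put $e(\theta)=\exp(2\pi\mathrm i\theta)$ and $\hat y(\theta)=\sum_ly_le(-l\theta)$. Four known results are used.

\begin{itemize}
\item \emph{The Tur\'an--Nazarov inequality} \cite{Naz}. There is an absolute constant $C_0\ge1$ such that, if a complex sequence $z$ has at most $m$ nonzero terms and $E\subset\TT$ has $|E|\ge\frac12$, then $\sup_\TT|\hat z|\le C_0^m\sup_E|\hat z|$.
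\item \emph{The large sieve} \cite{Mon}. If $z$ is supported on $M$ consecutive integers, then
\[
\sum_{N\le Q}\ \sum_{1\le\nu\le N,\ (\nu,N)=1}|\hat z(\nu/N)|^2\le(M+Q^2)\|z\|_2^2 .
\]
\item \emph{Talagrand's inequality} \cite{Tal}. A convex $\sigma$-Lipschitz function of independent variables with values in $[-1,1]$ exceeds its median by $u$ or more with probability at most $2e^{-u^2/(16\sigma^2)}$.
\item \emph{A tail bound} \cite{HKZ}. If $a$ is subgaussian with constant $\eta$ and $W$ is a fixed matrix, then $\|Wa\|_2\le\sqrt{2\eta}\,(\|W\|_F+\sqrt{2u}\,\|W\|)$ with probability at least $1-e^{-u}$.
\end{itemize}

We also record two elementary estimates. The first follows from $\sqrt{1+u}\le u/\log(1+u)\le1+u$:
\begin{equation}\label{eq:elem}
k\sqrt{1+p/k}\le\Big(\frac p{\Lambda(p,k)}\Big)^2\le k+p,\qquad
\Lambda(p,k)\le\Lambda(\alpha p,k)\le\alpha\Lambda(p,k)\quad(\alpha\ge1).
\end{equation}

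\medskip
\noindent\textbf{Step 1: Decoupling.}
For $y\in\RR^d$ let $H(y)=(y_{i+j})_{0\le i<k,\,0\le j<d}$. As in \cite{Vyb,ZC},
\[
f(x)=k^{-1/2}\,Ya,\qquad Y=H(D_\varkappa x).
\]
Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $H(y)H(y)^T$. We work with the normalized distance to low rank,
\[
\rho_r(y)=\Big(\frac1k\sum_{j>r}\mu_j\Big)^{1/2}=\frac1{\sqrt k}\min_{\operatorname{rank}B\le r}\|H(y)-B\|_F .
\]
Since $H$ is linear,
\begin{equation}\label{eq:subadd}
\rho_0(y)=\|y\|_2,\qquad\rho_{r+r'}(y\pm y')\le\rho_r(y)+\rho_{r'}(y').
\end{equation}
If $\psi$ is concave and increasing with $\psi(0)=0$, and $1\le r<k$, then
\begin{equation}\label{eq:concave}
\sum_j\psi(\mu_j)\ge r\,\psi\big(k\rho_r(y)^2/r\big).
\end{equation}
Indeed, let $\nu=k\rho_r(y)^2/r$. If $\mu_r\ge\nu$, the first $r$ terms suffice. Otherwise $\psi(\mu_j)\ge\mu_j\psi(\nu)/\nu$ for all $j>r$, and we sum over these $j$.

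Suppose now that $y$ is supported in $[0,d-k]$. Then the $(i,i')$ entry of $H(y)H(y)^T$ is the sum of $y_ly_{l'}$ over $l-l'=i-i'$, with equality in $\mathbb Z$. In other words,
\begin{equation}\label{eq:toep}
\frac1kH(y)H(y)^T=\int_\TT|\hat y(\theta)|^2v(\theta)v(\theta)^*\,d\theta,\qquad
v(\theta)=k^{-1/2}\big(e(i\theta)\big)_{0\le i<k}.
\end{equation}
For a subspace $V\subset\mathbb C^k$ put $\phi_V(\theta)=\dist(v(\theta),V)^2$. This is a trigonometric polynomial of degree less than $k$ with values in $[0,1]$. If $V$ is spanned by eigenvectors for $\mu_1,\dots,\mu_r$, then \eqref{eq:toep} gives
\begin{equation}\label{eq:rho}
\rho_r(y)^2=\int_\TT|\hat y|^2\phi_V .
\end{equation}

\medskip
\noindent\textbf{Step 2: Spectral estimate for sparse vectors.}
We first bound the set on which $\phi_V$ is small. The interpolating polynomial in the next proof is a standard device in super-resolution; see \cite{LL}.

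\begin{lemma}\label{lem:curve}
Let $\dim V\le r$ with $1\le r\le k/4$, and let $0<h\le1$. Then
\[
|\{\phi_V\le\tfrac12\}|\le\frac{2r}k,\qquad
\big|\{\phi_V<k^{-1}(h/11)^{2r}\}\big|\le\frac{2rh}k .
\]
\end{lemma}

\begin{proof}
Since $\int vv^*=I/k$, we have $\int(1-\phi_V)\le r/k$. This gives the first bound.

Suppose that the second bound fails. We can then choose greedily $r+1$ points $\theta_0,\dots,\theta_r$ of the set in question, at mutual distances at least $h/k$. The projections of the vectors $v(\theta_i)$ onto $V$ are linearly dependent. After relabelling, there are therefore coefficients with $|c_i|\le c_0=1$ such that
\begin{equation}\label{eq:dep}
\Big\|\sum_ic_iv(\theta_i)\Big\|_2<(r+1)k^{-1/2}(h/11)^r\le k^{-1/2}(2h/11)^r .
\end{equation}
Order $\theta_1,\dots,\theta_r$ by their distances $\Delta_i$ from $\theta_0$, so that $\Delta_i\ge ih/(2k)$. Let
\[
n_i=\min\big\{\lfloor(k-1)/r\rfloor,\ \lfloor1/(2\Delta_i)\rfloor\big\},\qquad
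q(\zeta)=\prod_{i=1}^r\big(\zeta^{n_i}-e(n_i\theta_i)\big).
\]
Then $ih/(4r)\le n_i\Delta_i\le\frac12$, and hence
\[
|q(e(\theta_0))|\ge\prod_{i=1}^r4n_i\Delta_i\ge r!\,(h/r)^r\ge(h/e)^r .
\]
On the other hand, $q$ has degree less than $k$, vanishes at $e(\theta_1),\dots,e(\theta_r)$, and has coefficient vector of norm at most $2^r$. Pairing this vector with the one in \eqref{eq:dep} gives $|q(e(\theta_0))|<(4h/11)^r$. This is a contradiction, because $4e<11$.
\end{proof}

The next lemma is the main deterministic estimate.

\begin{lemma}\label{lem:sparse}
There are absolute constants $s_0,C_1$ with the following property. Let $s\ge s_0$ be an integer, let $k\le s^2/\log^8s$ and $d\ge sk$, and put $\Lambda=\Lambda(s,k)$. If $y\in\RR^d$ has at most $s$ nonzero entries and $1\le r\le\min\{4s/\Lambda,k/4\}$, then
\[
\rho_r(y)\ge e^{-C_1\Lambda}\|y\|_2 .
\]
\end{lemma}

Applied directly to $y$, the Tur\'an--Nazarov inequality would give only $e^{-Cs}$. We apply it instead to the restriction of $y$ to an arithmetic progression containing $O(\Lambda)$ points of the support. This idea comes from Nazarov's proof of his uncertainty principle on the real line \cite{Naz}. Our progression must have an integer difference, which we find by the large sieve after localizing $y$ to a short interval.

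\begin{proof}
Let $\|y\|_2=1$ and $r_0=s/\Lambda$. Let $m=\lceil A\Lambda\rceil$, where $A\ge400$ is an absolute constant fixed at the end; $s_0$ is chosen after $A$. For $s\ge s_0$, the hypotheses and \eqref{eq:elem} give
\begin{equation}\label{eq:par}
\tfrac12\log^4s\le\Lambda\le\sqrt{s\log(1+s)},\qquad k\le r_0^2\le k+s,\qquad m\le\min\{r_0^2,s/2\}.
\end{equation}

Two cyclically consecutive points of the support of $y$ are at least $d/s\ge k$ apart. After a cyclic shift, which only permutes the columns of $H(y)$, formula \eqref{eq:toep} therefore applies. Its right side depends only on the autocorrelations of $y$ at lags less than $k$. So we may shorten every gap longer than $k$ in the support to length $k$, and assume that the support has diameter at most $sk$.

Suppose that $\rho_r(y)<e^{-8m}$. Take $V$ as in \eqref{eq:rho} and put $F=\{\phi_V<e^{-14m}\}$. Then
\begin{equation}\label{eq:off}
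\|\hat y\|_{L^2(\TT\setminus F)}\le e^{-m}.
\end{equation}

\emph{(a) Covering $F$ by arcs.} Let $j=\lceil m/\log s\rceil$. Put $\sigma=4$ if $s\le k$, and $\sigma=s^{1/8}$ if $s>k$. Divide $\TT$ into arcs of length $\tau=1/\lceil20k\sigma/j\rceil$. Let $G$ be the union of those arcs $I$ for which $|F\cap I|>s^{-5}\tau$. Then $|F\setminus G|\le s^{-5}$. We claim that
\begin{equation}\label{eq:G}
|G|\le16/r_0 .
\end{equation}
Each arc of $G$ contains $j$ points of $F$ at mutual distances at least $s^{-5}\tau/(2j)$. Apply Lagrange interpolation at these points, and bound the remainder by Bernstein's inequality $|\phi_V^{(j)}|\le(2\pi k)^j$. On the whole arc we obtain
\[
\phi_V\le(2js^5)^je^{-14m}+\frac{(2\pi k\tau)^j}{j!}\le e^{-2m}+\sigma^{-j}.
\]
Here we used $2j\le s$, $j\log s\le2m$ and $2\pi e<20$.

If $s\le k$, it follows that $\phi_V\le\frac12$ on $G$. Lemma~\ref{lem:curve} gives $|G|\le8r_0/k\le16/r_0$.

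If $s>k$, it follows that $\phi_V\le2e^{-m/8}$ on $G$. Take $h=k/(k+s)\le\frac12$, so that $r_0\log(1/h)=\Lambda$. Then
\[
k^{-1}(h/11)^{2r}\ge k^{-1}h^{10r}\ge e^{-41\Lambda}>2e^{-m/8}.
\]
Lemma~\ref{lem:curve} gives $|G|\le8r_0/(k+s)\le8/r_0$. This proves \eqref{eq:G}.

\emph{(b) Localizing $y$.} Choose $l_0$ with $|y_{l_0}|\ge s^{-1/2}$. Put $T=2sk$, $b=\lceil\tau T/m\rceil$ and
\[
\chi(l)=\Big(\frac1b\sum_{i=0}^{b-1}e\big(i(l-l_0)/T\big)\Big)^m .
\]
The function $\widehat{\chi y}$ is a linear combination of translates of $\hat y$ by elements of $T^{-1}\mathbb Z\cap[0,\tau]$. The moduli of the coefficients sum to one. Let $F'$ be the union of the corresponding translates of $F$. There are at most $T$ distinct translates, and $G$ is a union of arcs of length $\tau$, so
\[
|F'|\le2|G|+Ts^{-5}\le33/r_0 .
\]
Let $D=2m/\tau$, and note that $D\le2m+40k\sigma\log s$. For $D<|l-l_0|\le T/2$ we have
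\[
|\chi(l)|\le\Big(\frac T{2b|l-l_0|}\Big)^m\le4^{-m}.
\]
Let $y'$ be the restriction of $\chi y$ to $|l-l_0|\le D$. By \eqref{eq:off},
\begin{equation}\label{eq:off2}
\|\widehat{y'}\|_{L^2(\TT\setminus F')}\le2e^{-m},\qquad|y'_{l_0}|\ge s^{-1/2}.
\end{equation}

Let $S$ be the support of $y'$, let $S_0=\{l:|y'_l|\ge s^{-2}\}$, and let $u$ be the restriction of $y'$ to $S_0$. Then
\[
\|\hat u\|_{L^2(\TT\setminus F')}\le2e^{-m}+s^{-3/2}\le\tfrac12\|u\|_2 .
\]
Since $|\hat u|^2\le|S_0|\,\|u\|_2^2$ everywhere, we get $|S_0|\,|F'|\ge\frac12$. Thus $|S_0|\ge r_0/66$.

\emph{(c) Choosing a progression.} Let $Q=r_0/132$, and let $\mathcal P$ be the set of primes in $(Q/2,Q]$. As $Q$ is large, $|\mathcal P|\ge cQ/\log s$. For $N\in\mathcal P$, the number of pairs $(l,l')\in S_0\times S$ with $l\equiv l'\pmod N$ is
\[
\frac1N\sum_{\nu=0}^{N-1}\widehat{1_{S_0}}(\nu/N)\,\overline{\widehat{1_S}(\nu/N)}.
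\]
Separate the term $\nu=0$ and average over $N$. Bound the other terms by the Cauchy--Schwarz inequality and the large sieve. We find $N\in\mathcal P$ and $l_1\in S_0$ such that
\begin{align*}
\#\{l\in S:l\equiv l_1\ (\mathrm{mod}\ N)\}
&\le\frac{2s}Q+\frac{2(2D+1+Q^2)}{Q|\mathcal P|}\sqrt{\frac s{|S_0|}}\\
&\le C\Lambda+C\sigma\log^2s\,\sqrt\Lambda\ \le\ C_2\Lambda .
\end{align*}
The second inequality uses \eqref{eq:par}. The third uses $\Lambda\ge\frac12\log^4s$ if $s\le k$, and $\Lambda\ge\sqrt{s\log2}$ if $s>k$. The constant $C_2$ does not depend on $A$.

\emph{(d) Conclusion.} Let $z$ be the restriction of $y'$ to this residue class. Up to unimodular coefficients, $\hat z$ is the average of the $N$ translates of $\widehat{y'}$ by multiples of $1/N$. By \eqref{eq:off2}, its $L^2$ norm outside a set of measure at most $N|F'|\le\frac14$ is at most $2e^{-m}$. Hence $|\hat z|\le4e^{-m}$ on a set of measure at least $\frac12$. The Tur\'an--Nazarov inequality gives
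\[
s^{-2}\le|z_{l_1}|\le\sup_\TT|\hat z|\le4C_0^{C_2\Lambda}e^{-A\Lambda}.
\]
This is false if $A\ge C_2\log C_0+1$ and $s\ge s_0$. Therefore $\rho_r(y)\ge e^{-8m}$.
\end{proof}

\medskip
\noindent\textbf{Step 3: Spectral estimate for arbitrary vectors.}
Let $z$ be a unit vector, and let $\xi$ have independent symmetric entries in $[-1,1]$. Then
\begin{equation}\label{eq:fourth}
\EE\big\|H(D_\xi z)H(D_\xi z)^T\big\|_F^2\le3k .
\end{equation}
To see this, note that the diagonal entries are at most one. An off-diagonal entry has the form $\sum_l\xi_l\xi_{l+h}z_lz_{l+h}$ with $h\not\equiv0$. Each unordered pair of indices occurs at most twice in this sum, so its second moment is at most $2\sum_lz_l^2z_{l+h}^2$. Along a row the residues $h$ are distinct, and these bounds add up to at most $2$.

From now on $c_*=2^{-16}$. We first treat vectors that have a flat part.

\begin{lemma}\label{lem:flat}
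Let $z\ne0$ be the restriction of $x$ to a set of coordinates, and suppose that $\|z\|_\infty^2\le\|z\|_2^2/s$. If $1\le r\le c_*k$, then
\[
\PP\big(\rho_r(D_\varkappa x)\le\|z\|_2/4\big)\le2e^{-s/2048}.
\]
\end{lemma}

\begin{proof}
Scale so that $\|z\|_2=1$, and fix the signs outside the support of $z$. Let $\varkappa,\varkappa'$ be two independent completions, and put $\xi=(\varkappa-\varkappa')/2$. If the event holds for both completions, then $\rho_{2r}(D_\xi z)\le\frac14$ by \eqref{eq:subadd}. It suffices to show that the latter has probability at most $3e^{-s/1024}$.

We have $\rho_{2r}(D_\xi z)\ge\|D_\xi z\|_2-g(\xi)$, where
\[
g(\xi)=k^{-1/2}\max_\Pi\|\Pi H(D_\xi z)\|_F
\]
and $\Pi$ ranges over orthogonal projections of rank $2r$. The function $g$ is convex and $s^{-1/2}$-Lipschitz. By the Cauchy--Schwarz inequality and \eqref{eq:fourth}, $\EE g^4\le6r/k\le2^{-13}$, so its median is at most $\frac18$. Talagrand's inequality gives $\PP(g\ge\frac14)\le2e^{-s/1024}$. Finally, $\|D_\xi z\|_2^2$ has mean $\frac12$, and Hoeffding's inequality gives $\PP(\|D_\xi z\|_2\le\frac12)\le e^{-s/8}$.
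\end{proof}

\begin{lemma}\label{lem:key}
Let $s,k,d,\Lambda$ be as in Lemma~\ref{lem:sparse}, and let $1\le r\le\min\{2s/\Lambda,c_*k\}$. Then for every unit vector $x\in\RR^d$,
\[
\PP\big(\rho_r(D_\varkappa x)<e^{-C\Lambda}\big)\le2e^{-s/2048}.
\]
\end{lemma}

\begin{proof}
Let $\delta=e^{-C_1\Lambda}$, and call $\varkappa$ \emph{bad} if $\rho_r(D_\varkappa x)<\delta^2/16$. Write $x=u+z$, where $u$ is the restriction of $x$ to the set $S$ of its $s$ largest coordinates in modulus. There are three cases.

First suppose that $\|z\|_2\le\delta/4$. By Lemma~\ref{lem:sparse} and \eqref{eq:subadd}, $\rho_r(D_\varkappa x)\ge\delta\|u\|_2-\|z\|_2\ge\delta/2$. So no sign pattern is bad.

Next suppose that $\|z\|_2>\delta/4$ and $\|z\|_\infty^2\le\|z\|_2^2/s$. Then Lemma~\ref{lem:flat} gives the required bound.

In the remaining case, $|x_l|>\delta/(4\sqrt s)$ for all $l\in S$. Fix the signs outside $S$, and let two bad patterns differ in $h\ge1$ places. The difference of the two signed vectors is supported in $S$. Lemma~\ref{lem:sparse} with rank $2r$, together with \eqref{eq:subadd}, gives
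\[
\delta\cdot2\sqrt h\cdot\frac\delta{4\sqrt s}<\frac{\delta^2}8,
\]
so $h<s/16$. Thus all bad patterns lie in one Hamming ball of radius $s/16$ in $\{\pm1\}^S$. By Hoeffding's inequality, this ball has probability at most $e^{-s/3}$.
\end{proof}

\medskip
\noindent\textbf{Step 4: Concentration.}
We now prove (i). Let $s=\lceil2048(p+3)\rceil$. Then $2e^{-s/2048}\le e^{-p}/10$, the hypotheses of Lemma~\ref{lem:sparse} on $s,k,d$ hold, and $\Lambda(s,k)\le C\Lambda(p,k)$.

Suppose that $k\ge1/c_*$, and take $r=\min\{\lceil s/\Lambda(s,k)\rceil,\lfloor c_*k\rfloor\}$. By Lemma~\ref{lem:key}, outside an event of probability at most $e^{-p}/10$,
\[
\rho_r(D_\varkappa x)\ge\rho:=e^{-C\Lambda(p,k)}.
\]
Fix such signs. For $t>0$ and $\lambda=r/(t^2k)$, Markov's inequality and \eqref{eq:concave} give
\[
\PP_a(\|f(x)\|_2\le t)\le e^{r/2}\,\EE_ae^{-\lambda\|Ya\|_2^2/2}
=e^{r/2}\prod_j(1+\lambda\mu_j)^{-1/2}\le(\sqrt e\,t/\rho)^r .
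\]
This equals $e^{-2p}$ for $t=\rho\,e^{-1/2-2p/r}$. Since $p/r\le C(\Lambda(p,k)+p/k)$, we obtain the lower bound in \eqref{eq:main}. If $k<1/c_*$, we use only $\mu_1\ge1$. It gives $\PP(\|f(x)\|_2\le t)\le t\sqrt k$, and we take $t=e^{-2p}/\sqrt k$.

We prove the upper bound for any subgaussian generator. The norm $\|Y\|$ is a convex function of $\varkappa$. It is $1$-Lipschitz because $\|H(y)\|\le\|y\|_1$, and its median is at most $(6k)^{1/4}$ by \eqref{eq:fourth}. Also $\|Y\|\le\|Y\|_F=\sqrt k$ and $k\le p^2$. By Talagrand's inequality, $\|Y\|^2\le C\min\{p,k\}$ outside an event of probability at most $e^{-p}/10$. For such signs, the tail bound of \cite{HKZ} shows that with probability at least $1-e^{-2p}$,
\begin{equation}\label{eq:upper}
\|f(x)\|_2\le C\sqrt\eta\,\Big(1+\sqrt{p\min\{p/k,1\}}\Big)\le C\sqrt\eta\,\Lambda(p,k).
\end{equation}
The exceptional probabilities add up to less than $e^{-p}$. This proves (i).

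\medskip
\noindent\textbf{Step 5: Sharpness.}
We take a very smooth bump supported on $O(p)$ coordinates, and pay for all its signs to agree. A flat block of coordinates is used in \cite{FL}. Smooth coefficients with aligned signs appear in an example of Nazarov, Nishry and Sodin on Rademacher Fourier series \cite{NNS}.

Put $q=p/430$ and $\Lambda=\Lambda(q,k)\ge\Lambda(p,k)/430$. If $\Lambda<1$, then \eqref{eq:sharp} holds for $x=e_0$ by Markov's inequality. So assume that $\Lambda\ge1$, which implies $q\ge1$. Let $b=\lceil q/\Lambda\rceil$ and $m=\lceil\Lambda\rceil$. Then $b\Lambda\le2q$ and $bm\le4q$.

Let $y$ be the $m$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. It is supported in $[0,bm)$, so $\|y\|_2^2\ge1/(bm)$. Moreover $|\hat y(\theta)|\le(2b|\theta|)^{-m}$ for $|\theta|\le\frac12$. Hence
\[
\int_{2/b<|\theta|\le1/2}|\hat y|^2\le\frac{4^{1-2m}}{b(2m-1)}\le4e^{-2\Lambda}\|y\|_2^2 .
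\]
Let $r=35b$, and let $V$ be the space of polynomials of degree less than $r$, evaluated at $0,\dots,k-1$. For $|\theta|\le2/b$, Taylor's formula and \eqref{eq:elem} give
\[
\dist(v(\theta),V)\le\frac{(4\pi k/b)^r}{r!}\le\Big(\frac k{b^2}\Big)^r\le(1+q/k)^{-r/2}\le e^{-\Lambda}.
\]
Now normalize $y$ to have unit length, and put $Z=k^{-1/2}H(y)a$. By \eqref{eq:toep},
\[
\EE\|Z\|_2^2=1,\qquad\EE\dist(Z,V)^2=\int|\hat y|^2\phi_V\le5e^{-2\Lambda}.
\]
So with probability at least $\frac12$, we have $\|Z\|_2\le2$ and $\dist(Z,V)\le5e^{-\Lambda}$. The ball of radius $2$ in $V\cap\RR^k$ has an $e^{-\Lambda}$-net with at most $(1+4e^\Lambda)^r\le e^{210q}$ points. Consequently some fixed ball of radius $6e^{-\Lambda}$ contains $Z$ with probability at least $\frac12e^{-210q}$.

Let $y'$ be the translate of $y$ by $bm+k$, let $Z'=k^{-1/2}H(y')a$, and set $x=(y-y')/\sqrt2$. Since $d\ge2(bm+k)$, the vectors $Z$ and $Z'$ involve disjoint sets of entries of $a$. They are therefore independent and identically distributed. With probability at least
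\[
2^{-2bm}\cdot\tfrac14e^{-420q}\ge e^{-p},
\]
both lie in the ball found above and all signs on the support of $x$ equal $+1$. On this event $\|f(x)\|_2=\|Z-Z'\|_2/\sqrt2\le9e^{-\Lambda}$. This proves (ii). Note that $f(x)$ involves only the variables $a_l,\varkappa_l$ with $l$ in an interval of at most $2k+p$ integers. \qed

\begin{proof}[Proof of Corollary~\ref{cor:1}]
For (a), apply Theorem~\ref{th:main}(i) with $p=3\log n$ to all normalized differences of points of $X$.

For (b) we use disjoint translates, as in \cite{FL}. Take $x$ from Step 5 with $p=\frac14\log n$. Since $d\ge n$, there are $\lfloor\sqrt n\rfloor$ translates of $x$ whose images under $f$ are independent. Let $X$ be any $n$-point set that contains these translates, the origin, and the vectors $e_j$ with $0\le j<\lfloor n/2\rfloor$.

With probability at least $1-\exp(-\lfloor\sqrt n\rfloor n^{-1/4})$, some translate has an image of norm at most $9e^{-c\Lambda(\log n,k)}$. The average of $\|f(e_{jk})\|_2^2$ over $0\le j<\lfloor n/(2k)\rfloor$ is an average of at least $n/3$ distinct variables $a_l^2$. Hence, with probability tending to one, $\|f(e_j)\|_2\ge\frac12$ for some $e_j\in X$. On these two events,
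\[
\mathcal D(f,X)\ge e^{c\Lambda(\log n,k)}/18 .
\]
In addition, the $e_j$ are equidistant, so a volume comparison in $\RR^k$ gives $\lfloor n/2\rfloor\le(2\mathcal D(f,X)+1)^k$. Thus $\mathcal D(f,X)\ge n^{1/k}/9$ always. Since $\Lambda(\log n,k)\to\infty$ uniformly in the given range of $k$, the two bounds imply (b).
\end{proof}

\section{Proof of Theorem \ref{th:sub}}
In this section constants may depend on $\eta$. As in \cite{ZC}, we use a Laplace transform. For a non-Gaussian generator, however, the coordinates of $a$ in a singular basis of $Y$ need not be independent, so the transform does not factor over the singular values. We integrate out the entries of $a$ one at a time instead. This is in the spirit of the successive estimation arguments used for discrete inputs to channels with intersymbol interference; compare \cite{SOW}.

For a matrix $W$ with columns $w_0,\dots,w_{d-1}$, define
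\begin{equation}\label{eq:u}
G_j=I+\sum_{i<j}w_iw_i^T,\qquad
u_j=w_j^TG_j^{-1}w_j=\max_{q\ne0}\frac{\langle q,w_j\rangle^2}{\|q\|_2^2+\sum_{i<j}\langle q,w_i\rangle^2},
\end{equation}
and put $U(W)=\sum_j\min\{u_j,1\}$. The rank-one update formulas give $\det G_{j+1}=(1+u_j)\det G_j$ and $w_j^TG_{j+1}^{-1}w_j=u_j/(1+u_j)$. Since $G_{j+1}\preceq G_d$, it follows that
\begin{equation}\label{eq:det}
\prod_j(1+u_j)=\det(I+WW^T),\qquad U(W)\ge\tr\big(WW^T(I+WW^T)^{-1}\big).
\end{equation}

\begin{lemma}\label{lem:lap}
Let $\gamma=1/(16\eta)$. There is $c_1=c_1(\eta)>0$ such that, for every matrix $W$,
\[
\EE\exp(-\gamma\|Wa\|_2^2)\le\exp(-c_1U(W)).
\]
\end{lemma}

\begin{proof}
We first show that for all $u\ge0$ and $b\in\RR$,
\begin{equation}\label{eq:one}
\EE\exp\big(-\gamma[(1+u)(a_0+b)^2-a_0^2]\big)\le e^{-c_1\min\{u,1\}}.
\end{equation}
The left side decreases in $u$, so we may assume $u\le1$. By the Cauchy--Schwarz inequality, it is at most
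\[
e^{-\gamma(1+u)b^2}\big(\EE e^{-4\gamma(1+u)ba_0}\big)^{1/2}\big(\EE e^{-2\gamma ua_0^2}\big)^{1/2}.
\]
The product of the first two factors is at most one, because $8\eta\gamma(1+u)\le1$. The fourth moment of $a_0$ is bounded in terms of $\eta$, so the Paley--Zygmund inequality gives $\PP(a_0^2\ge\frac12)\ge c$. Hence $\EE e^{-2\gamma ua_0^2}\le1-c(1-e^{-\gamma u})$, and \eqref{eq:one} follows.

Now put $z_j=\sum_{i\ge j}a_iw_i$ and $R_j=z_j^TG_j^{-1}z_j$. Thus $R_0=\|Wa\|_2^2$ and $R_d=0$. The Sherman--Morrison formula gives
\[
R_j-R_{j+1}=(1+u_j)(a_j+b_j)^2-a_j^2,\qquad b_j=\frac{w_j^TG_j^{-1}z_{j+1}}{1+u_j}.
\]
Both $b_j$ and $R_{j+1}$ depend only on the $a_i$ with $i>j$. By \eqref{eq:one}, $\EE e^{-\gamma R_j}\le e^{-c_1\min\{u_j,1\}}\,\EE e^{-\gamma R_{j+1}}$. Iterating over $j$ completes the proof.
\end{proof}

For a general matrix, $U(W)$ can be far smaller than $\log\det(I+WW^T)$, because a few of the $u_j$ may be very large. In a Hankel matrix, one large value forces many others to be large.

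\begin{lemma}\label{lem:hankel}
Let $k\ge2$ and $W=\sqrt\lambda\,H(y)$, and let $W'$ consist of the first $k'=\lfloor k/2\rfloor$ rows of $W$. Then
\[
U(W)\ge\min\Big\{k',\ \log\det(I+W'W'^T)-\lambda k'\sum_{0\le l<k}y_l^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $w'_j$ and $u'_j$ be the columns and the quantities \eqref{eq:u} for $W'$. Given $q\in\RR^{k'}$ and $0\le h\le k'$, form $\tilde q\in\RR^k$ by placing $q$ in the coordinates $h,\dots,h+k'-1$ and zeros elsewhere. Then $\langle\tilde q,w_i\rangle=\langle q,w'_{i+h}\rangle$. By \eqref{eq:u},
\[
u_j\ge u'_{j+h}\qquad\text{whenever }0\le h\le k'\text{ and }j+h<d .
\]
If $u'_j\ge1$ for some $j\ge k'$, then $u_{j-k'},\dots,u_j\ge1$, and so $U(W)\ge k'$. Otherwise, using \eqref{eq:det} and $u'_j\le\|w'_j\|_2^2$,
\[
U(W)\ge\sum_{j\ge k'}u'_j\ge\log\det(I+W'W'^T)-\sum_{j<k'}\|w'_j\|_2^2 .
\]
The last sum is at most $\lambda k'\sum_{0\le l<k}y_l^2$.
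\end{proof}

The upper bound in \eqref{eq:sub} follows from \eqref{eq:upper}, since $\Lambda(p,k)\le p/\sqrt k$. For the lower bound, put
\[
s=\lceil2048(p+3)\rceil,\qquad k'=\lfloor k/2\rfloor,\qquad r=\lceil\sqrt{k'}\rceil .
\]
Write $\rho'_r$ for the quantity $\rho_r$ formed with $k'$ rows. By \eqref{eq:elem}, Lemma~\ref{lem:key} applies with $k'$ rows. Outside an event of probability at most $e^{-p}/10$, it gives
\begin{equation}\label{eq:good}
\rho'_r(D_\varkappa x)\ge\rho:=e^{-Cp/\sqrt k}.
\end{equation}
Let $L=C_3p/\sqrt k\ge1$, with $C_3$ a large constant, and put $t=\rho e^{-L}$. A \emph{window} is a set of $k$ cyclically consecutive coordinates. We distinguish two cases, which depend only on $x$.

\medskip
\noindent\textbf{Part A: The restriction of $x$ to some window has norm at most $t$.}
A cyclic shift of $x$ does not change the law of $f(x)$, so we may assume that the window is $\{0,\dots,k-1\}$. Fix signs satisfying \eqref{eq:good}, and let $W=\sqrt\lambda\,Y$ with $\lambda=r/(t^2k')$. By \eqref{eq:concave},
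\[
\log\det(I+W'W'^T)\ge r\log(1+\rho^2/t^2)\ge2rL .
\]
Lemma~\ref{lem:hankel} gives $U(W)\ge\min\{k',2rL-r\}\ge\min\{k',rL\}$. By Lemma~\ref{lem:lap} and Markov's inequality,
\[
\PP_a(\|f(x)\|_2\le t)\le\exp\big(3\gamma r-c_1\min\{k',rL\}\big).
\]
We have $r\le p$ and $rL\ge C_3p/2$. The right side is therefore at most $e^{-2p}$ when $C_3$ and $k/p$ are large enough.

\medskip
\noindent\textbf{Part B: The restriction of $x$ to every window has norm greater than $t$.}
We show that $x$ has a flat part. Let $M=\lceil2s\log(1/t)\rceil\le Cp^2/\sqrt k$, and let $z^{(m)}$ be $x$ with its $m$ largest coordinates in modulus set to zero. The hypothesis on $d$ gives $d\ge(M+1)k$. So some window avoids the $M$ largest coordinates, and $\|z^{(M)}\|_2>t$.

If $\|z^{(m)}\|_\infty^2>\|z^{(m)}\|_2^2/s$ for every $m<M$, then $\|z^{(M)}\|_2^2\le(1-1/s)^M\le t^2$, which is impossible. Hence Lemma~\ref{lem:flat} applies to some $z^{(m)}$ of norm greater than $t$. With $R=\lfloor c_*k\rfloor$, it shows that $\rho_R(D_\varkappa x)>t/4$ outside an event of probability at most $e^{-p}/10$.

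Fix such signs, and let $W=\sqrt\lambda\,Y$ with $\lambda=16R/(t^2k)$. By \eqref{eq:det}, and by \eqref{eq:concave} with $\psi(\mu)=\lambda\mu/(1+\lambda\mu)$, we have $U(W)\ge R/2$. For $\beta=\sqrt{c_1/(4\gamma)}$, Lemma~\ref{lem:lap} gives
\[
\PP_a(\|f(x)\|_2\le\beta t/4)\le\exp(\gamma\beta^2R-c_1R/2)=e^{-c_1R/4}\le e^{-2p}.
\]

In both parts the lower bound in \eqref{eq:sub} fails with probability at most $e^{-p}/10+e^{-2p}$. Together with \eqref{eq:upper}, this proves Theorem~\ref{th:sub}. \qed

\medskip
Part (a) of Corollary~\ref{cor:2} follows by taking $p=3\log n$, since then $p^2\sqrt k\le9\log^3n$. The proof of Corollary~\ref{cor:1}(b) did not use that the generator is Gaussian, so it also gives part (b).

\begin{remark}
Two questions are not settled here. First,\ \!the range $\log^2n/(\log\log n)^8<k<\log^2n$ is excluded, essentially because of the error term from the large sieve in Lemma~\ref{lem:sparse}. Theorem~\ref{th:main}(ii) remains valid in that range, and we expect it to be sharp. Lemma~\ref{lem:sparse} would extend to it given the inequality $\|\hat y\|_{L^2(\TT)}\le Ce^{Cs|F|}\|\hat y\|_{L^2(\TT\setminus F)}$ for $s$-sparse $y$ and $|F|\le\frac12$. We recall an inequality of this kind being attributed to Nazarov, but we have not confirmed it and do not use it. Second, Corollary~\ref{cor:1}(b) uses a large ambient dimension. When $\log d=o(\log n)$, the bound in (a) need not be attained, and the dependence of the distortion on $d$ remains to be determined.
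\end{remark}

\begin{thebibliography}{99}\small
\bibitem{FL} C. B. Freksen and K. G. Larsen, On using Toeplitz and circulant matrices for Johnson--Lindenstrauss transforms, arXiv:1706.10110.
\bibitem{HV} A. Hinrichs and J. Vyb\'{\i}ral, Johnson--Lindenstrauss lemma for circulant matrices, \emph{Random Structures Algorithms} 39 (2011), 391--398.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, \emph{Electron. Commun. Probab.} 17 (2012), no. 52.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984), 189--206.
\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, \emph{Comm. Pure Appl. Math.} 67 (2014), 1877--1904.
\bibitem{KW} F. Krahmer and R. Ward, New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property, \emph{SIAM J. Math. Anal.} 43 (2011), 1269--1281.
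\bibitem{LL} W. Li and W. Liao, Stable super-resolution limit and smallest singular value of restricted Fourier matrices, \emph{Appl. Comput. Harmon. Anal.} 51 (2021), 118--156.
\bibitem{Mat} J. Matou\v{s}ek, Bi-Lipschitz embeddings into low-dimensional Euclidean spaces, \emph{Comment. Math. Univ. Carolin.} 31 (1990), 589--600.
\bibitem{Mon} H. L. Montgomery, The analytic principle of the large sieve, \emph{Bull. Amer. Math. Soc.} 84 (1978), 547--567.
\bibitem{Naz} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994), 663--717.
\bibitem{NNS} F. Nazarov, A. Nishry and M. Sodin, Log-integrability of Rademacher Fourier series, with applications to random analytic functions, arXiv:1301.0529.
\bibitem{SOW} S. Shamai, L. H. Ozarow and A. D. Wyner, Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs, \emph{IEEE Trans. Inform. Theory} 37 (1991), 1527--1539.
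\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.
\bibitem{Vyb} J. Vyb\'{\i}ral, A variant of the Johnson--Lindenstrauss lemma for circulant matrices, \emph{J. Funct. Anal.} 260 (2011), 1096--1105.
\bibitem{ZC} H. Zhang and L. Cheng, New bounds for circulant Johnson--Lindenstrauss embeddings, arXiv:1308.6339.
\end{thebibliography}

\end{document}
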